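# ENTROPY AND THE LIMITS OF MONTE CARLO INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study countable systems of equations $\int g_if\,d\rho=c_i$ for a positive unknown $f$. LePage, Podgórski and Ryznar sought a Monte Carlo that solves every solvable system and recognizes the incompatible ones. We show that there is none, and we determine which prior bounds on the size of a solution make one possible. Among conditions on the upper tail of a normalized solution that are described by an analytic set, a general Monte Carlo exists exactly for those which imply that one fixed superlinear entropy is finite. Under any other such condition no Borel procedure solves all instances, even in the problem of fitting two marginals with one fixed singular working measure on the unit square. For that measure the solvable pairs of marginals form a complete analytic set, so no criterion of Hall's type and no sequential no-arbitrage condition describes them. If instead the working measure has a Lebesgue density, a condition of Hall's type is necessary and sufficient, and it yields a solution of product form with no entropy assumption.

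*Key words and phrases.* inverse problem, entropy, stochastic approximation, given marginals, Schrödinger system, martingale measure, analytic set.

## 1. Introduction

Let $g_1,g_2,\dots$ be nonnegative measurable functions on a $\sigma$-finite measure space $(\Omega,\mathcal F,\rho)$, and let $c_1,c_2,\dots$ be positive numbers. We look for a positive $f$ with $\int g_if\,d\rho=c_i$ for all $i$. Choose a probability $P$ equivalent to $\rho$, the working measure, and absorb $d\rho/dP$ into $f$. With $X_i=g_i/c_i$ the equations read
$$E(X_if)=1,\qquad i=1,2,\dots\tag{1}$$

LePage, Podgórski and Ryznar [11] aimed at a Monte Carlo that finds a positive solution whenever there is one, whatever the number of equations, and that reports incompatibility otherwise. Their algorithm treats finitely many equations. For infinite systems they study limits of solutions of finite subsystems. Entropy methods are known to survive this passage to the limit provided some solution has finite entropy [3], [4], [18].

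We prove that this proviso is forced by the problem. Among conditions on the size of a solution, in the sense of Section 2.1, finite entropy is necessary as well as sufficient for the existence of a general method (Theorem 1). The obstruction applies to all Borel procedures, including those that integrate exactly. It is already present in the continuous version of the first example of [11], a table with given row and column totals (Theorem 3). In that example it requires a singular working measure (Theorem 4). Section 5 draws consequences for duality criteria and for the fundamental theorem of asset pricing.

## 2. Inverse problem

### 2.1. Size conditions.

All probability spaces are standard. Put $\overline X=\sum2^{-i}X_i$. If (1) has a positive solution then $\overline X<\infty$ a.s. On $\{\overline X=0\}$ the equations do not restrict $f$, and there we set $h=f=1$ and $Z=0$. Elsewhere let $h=\overline Xf$ and $Z_i=2^{-i}X_i/\overline X$. The system takes the form
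$$E(hZ)=c,\qquad |Z|\le1,\quad |c|\le1,\tag{2}$$
where $|\cdot|$ is the norm of $\ell^2$ and now $c_i=2^{-i}$. Bounded constraints on an integrable unknown can be brought to this form by scaling alone.

From now on a *system* is any problem of the form (2). A *solution* is a nonnegative $h\in L^1(P)$ satisfying it. A solution is *positive* if $h>0$ a.s.

An *entropy* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(x)/x\to\infty$. We say that $h$ has finite $\Phi$-entropy if $E\Phi(h)<\infty$.

Recall that a subset of a Polish space is *analytic* if it is the projection of a Borel set. It is *complete analytic* if, in addition, every analytic subset of $\{0,1\}^{\mathbb N}$ is a continuous preimage of it. Such a set is not Borel, and its complement is not analytic [8].

A *size condition* is an analytic set $\mathcal K$ of nonincreasing sequences $\tau=(\tau_m)_{m\ge1}$ tending to zero. A nonnegative random variable $h$ *obeys* $\mathcal K$ if, for some $\tau\in\mathcal K$,
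$$E(h-m)^+\le\tau_m\quad\text{for all large }m.$$
A system is *$\mathcal K$-solvable* if it has a positive solution obeying $\mathcal K$. We call $\mathcal K$ *entropic* if there is one entropy $\Phi$ such that every random variable obeying $\mathcal K$ has finite $\Phi$-entropy.

**Example 1.** The conditions $\sum m^{p-2}\tau_m<\infty$, where $p>1$, and $\sum\tau_m/m<\infty$ describe $L^p$ and $L\log L$. They are entropic.

The condition that $\tau_m\le e^{-m}$ for infinitely many $m$ is not entropic. Indeed, given $\Phi$, start from $x_0=1$, put $a_k=2^{-k}e^{-x_{k-1}}$, and choose an integer $x_k>x_{k-1}$ with $a_k\Phi(x_k)/x_k\ge1$. Let $h=x_k$ with probability $a_k/x_k$, and $h=0$ otherwise. Then $h$ obeys the condition and $E\Phi(h)=\infty$.

In particular, the set of all nonincreasing null sequences is not entropic. It imposes no restriction on a solution.

### 2.2. The main result.

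A *Monte Carlo* receives $c$ and independent copies $Z^1,Z^2,\dots$ of $Z$. Its $n$th output is $h_n=H_n(c,Z^1,\dots,Z^{k_n};Z)$, where $H_n$ is a Borel function, bounded in its last argument, that does not depend on $P$.

For the negative results we allow much more. Fix $(\Omega,P)$ and a family of systems indexed by the points $d$ of a Polish space. A *method* is any sequence of Borel maps $(d,\omega)\mapsto h_n\in L^1(P)$, where $\omega$ is a random seed.

Every Monte Carlo is a method, since the seed may contain the draws. A method may also use full knowledge of $P$, change the working measure, and take limits inside each step.

**Example 2.** Let $P$ be a probability on $[0,1]^2$. The data are a pair $(\mu,\nu)$ of probabilities on $[0,1]$, with the weak topology. The equations
$$E(hx^k)=\int x^kd\mu,\qquad E(hy^k)=\int y^kd\nu,\qquad k\ge0,$$
say that $hP$ has marginals $\mu$ and $\nu$. We call this the *marginal problem* for $P$.

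**Theorem 1.** *For a size condition $\mathcal K$ the following are equivalent.*

*(i): $\mathcal K$ is entropic.*

*(ii): There is a Monte Carlo whose outputs, for every $\mathcal K$-solvable system, almost surely converge in $L^1(P)$ to a positive solution.*

*(iii): For every $P$ on $[0,1]^2$ there is a method whose outputs, for every $\mathcal K$-solvable pair of marginals, have a positive chance of converging in $P$-probability to a solution.*

*(iv): For every $P$ on $[0,1]^2$ there is a Borel set of pairs of marginals that contains all $\mathcal K$-solvable pairs and no pair without a solution.*

*Proof.* That (i) implies (ii) is Theorem 2 below, and (ii) clearly implies (iii).

Assume (iii). The relation "$h$ is a solution for $d$" is Borel, and so is the operation of taking a limit in probability. Hence the set of $(d,\omega)$ for which the outputs converge to a solution is Borel. By Fubini's theorem, the set of $d$ whose section has positive probability is Borel. This set has the properties in (iv).

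Finally, Theorem 3 shows that (iv) fails when (i) does. □

Taking no restriction on the solution gives the answer to the question of [11].

**Corollary 1.** *There is a working measure on the unit square with the following property. For every method there is a pair of marginals that has a positive solution and for which, with probability one, the outputs do not converge in $P$-probability to any solution.*

### 2.3. Connections with Csiszár, Strassen and Kreps.

The implication from (i) to (ii) combines known ideas. These are the projections of Csiszár [4], the convergence of best entropy estimates [3], [18], and a standard bound for stochastic approximation [12]. The new part of Theorem 1 is the converse.

Strassen [17] characterized by inequalities the marginals that can be coupled on a given closed set, or below a given measure. Berti, Pratelli, Rigo and Spizzichino [2] studied couplings that are absolutely continuous with respect to a given measure, or equivalent to it. Corollary 2 shows that their problem has no general criterion of Strassen's kind.

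Solutions of product form are classical for matrices [16]. They are known for kernels under finite entropy [6], [14], and for continuous positive kernels without that assumption [7]. Theorem 4 needs neither finite entropy nor continuity.

Kreps [10] characterized the existence of an equivalent pricing measure through a weak\* closure. Schachermayer [15] showed that, with countably many assets, limits of sequences do not suffice in its place. Acciaio, Larsson and Schachermayer [1] showed that gains from trading a stock and its options need not form a closed space. Those results exclude particular criteria, whereas Section 5 excludes all Borel certificates at once.

Weak\* sequential closures of high order, and linear operators whose inverses cannot be regularized, are well known in Banach space theory [13], [19]. Descriptive set theory has also been used to rule out characterizations, notably for sets of uniqueness [9]. Our coding of trees is in that tradition. What we add is its realization with two marginals and a fixed working measure, and the identification of entropy as the exact boundary.

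## 3. Monte Carlo solution under an entropy condition

### 3.1. The updates.

Fix an entropy $\Phi$. Choose an increasing $C^1$ bijection $\psi:\mathbb R\to(0,\infty)$, equal to $e^u$ for $u\le0$ and growing so fast that $\psi^{-1}(x)\le\Phi(x)/x$ for large $x$. Put
$$\Psi(x)=\int_1^x\psi^{-1}(y)\,dy,\qquad\Psi^*(u)=\int_0^u\psi(y)\,dy.$$
These functions are conjugate, and $\Psi^*\ge-1$. The function $\Psi$ is a strictly convex entropy with $\Psi'(0+)=-\infty$. Since $\Psi(x)\le\Phi(x)$ for large $x$, finite $\Phi$-entropy implies finite $\Psi$-entropy.

Stage $j$ uses the first $j$ equations and keeps one coefficient for each. A superscript $[j]$ denotes the first $j$ coordinates. For $\pi\in\mathbb R^j$ let
$$J_j(\pi)=E\Psi^*(\pi\cdot Z^{[j]})-\pi\cdot c^{[j]}+\frac{|\pi|^2}{2j}.$$
Put $C_j=4+\max_{|u|\le3j}(\psi(u)+\psi'(u))$ and $n_j=\lceil j^6C_j^4\rceil$. Starting from $\pi^1=0$, use fresh draws $z_k$ of $Z^{[j]}$ to compute
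$$\pi^{k+1}=\operatorname{Proj}\Big(\pi^k-\frac jk\big(\psi(\pi^k\cdot z_k)z_k-c^{[j]}+\pi^k/j\big)\Big),\qquad k=1,\dots,n_j,\tag{3}$$
where $\operatorname{Proj}$ is the projection onto the ball of radius $3j$.

Let $\hat\pi_j$ be the last iterate. The output of the stage is $\hat h_j=\psi(\hat\pi_j\cdot Z^{[j]})$. The diagnostic $\hat v_j$ is $-J_j(\hat\pi_j)$, with the expectation replaced by an average over $n_j$ further draws.

### 3.2. Convergence.

**Theorem 2.** *For every system the following hold almost surely.*

*(i): If some solution has finite $\Psi$-entropy, then $\hat v_j$ has a finite limit and $\hat h_j$ converges in $L^1(P)$ to the solution $h^*$ of least $\Psi$-entropy. If some positive solution has finite $\Psi$-entropy, then $h^*$ is positive.*

*(ii): Otherwise $\hat v_j\to\infty$.*

*Proof.* The function $J_j$ is strongly convex with constant $1/j$. Its minimizer $\pi_j$ satisfies $J_j(\pi_j)\le0$. Thus $|\pi_j|^2/(2j)\le1+|\pi_j|$, which gives $|\pi_j|\le3j$.

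The random gradient in (3) is unbiased and has norm at most $C_j$. Hence $a_k=E|\pi^k-\pi_j|^2$ satisfies
$$a_{k+1}\le(1-2/k)a_k+j^2C_j^2/k^2,$$
and by induction $a_{k+1}\le j^2C_j^2/k$.

Put $h_j=\psi(\pi_j\cdot Z^{[j]})$ and $v_j=-J_j(\pi_j)$. By the choice of $n_j$, both $\|\hat h_j-h_j\|_\infty$ and $|\hat v_j-v_j|$ have expectation at most $2j^{-2}$. They therefore tend to zero almost surely, and it remains to study $h_j$ and $v_j$.

The equation $\nabla J_j(\pi_j)=0$ reads $\pi_j=j(c-E(h_jZ))^{[j]}$. Together with $\Psi'(h_j)=\pi_j\cdot Z^{[j]}$, it shows that $h_j$ minimizes the convex functional
$$I_j(h)=E\Psi(h)+\frac j2\big|(E(hZ)-c)^{[j]}\big|^2$$
and that $I_j(h_j)=v_j$. So $v_j$ increases to a limit $v$, and $v\le E\Psi(h)$ for every solution $h$.

Suppose $v<\infty$. Then the $h_j$ are uniformly integrable. For $l\ge j$, the inequality $I_j((h_j+h_l)/2)\ge v_j$ gives
$$E\Big(\frac{\Psi(h_j)+\Psi(h_l)}2-\Psi\Big(\frac{h_j+h_l}2\Big)\Big)\le\frac{v_l-v_j}2.$$
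By strict convexity the sequence is Cauchy in probability, hence in $L^1$. Its limit $h^*$ is a solution, since the penalty term of $I_j(h_j)$ is at most $v$. Fatou's lemma gives $E\Psi(h^*)\le v$. This proves everything except positivity.

Let $h$ be a positive solution of finite $\Psi$-entropy. If $P(h^*=0)>0$, then by monotone convergence the right derivative of $E\Psi(h^*+\theta(h-h^*))$ at $\theta=0$ is $-\infty$. This contradicts minimality. □

**Remark 1.** Fix $P$ in Example 2 and any prior distribution on the pairs $d$ that have a positive solution. Then one Monte Carlo solves almost all of them. Select positive solutions $h_d$ in a universally measurable way [8, 18.1]. Choose $M_n\uparrow\infty$ so that $E(h_d-M_n)^+\le2^{-n}$ outside a set of prior probability $2^{-n}$. By the Borel–Cantelli lemma, Theorem 2 applies to almost every $d$ with $\Phi(x)=\sum_n(x-M_n)^+$.

## 4. Row and column totals

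### 4.1. A singular working measure.

Let $\mathcal N$ be the set of finite sequences of nonnegative integers, called *nodes*, and let $\mathcal N'=\mathcal N\setminus\{\emptyset\}$. We write $s\preceq t$ if $s$ is an initial segment of $t$. The node obtained by deleting the last term of $t$ is $t^-$, and $t$ is a *child* of $t^-$.

A *tree* is a nonempty set of nodes closed under taking initial segments. Trees form a compact subset of $\{0,1\}^{\mathcal N}$. A *branch* is the set of nonempty initial segments of an infinite sequence. The trees that contain a branch form a complete analytic set [8, 27.1].

**Theorem 3.** *Let $\mathcal K$ be a size condition that is not entropic. There are a probability $P$ on $[0,1]^2$, carried by countably many segments of slope one, and a continuous map $T\mapsto(\mu_T,\nu_T)$ from trees to pairs of marginals with bounded densities, with the following properties.*

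*(i): If $T$ contains a branch, then $(\mu_T,\nu_T)$ is $\mathcal K$-solvable. Otherwise it has no solution at all. In particular, the pairs with a solution and the pairs with a positive solution both form complete analytic sets.*

*(ii): For every method there is a $\mathcal K$-solvable pair for which, with probability at least $1/2$, infinitely many outputs are at $L^1(P)$ distance at least $1/10$ from every solution.*

The construction is an adding machine with one digit at each node. A carry may be passed to any child. The marginals force the carries to continue forever.

*Proof.* **The construction.** Fix $\epsilon_t>0$, $t\in\mathcal N'$, with $\sum\epsilon_t\le1/20$. Put $N_t=\lceil1+1/\epsilon_t\rceil$, and let $\delta_s$ be the numbers given by Lemma 1 of the Appendix. Choose integers $L_t\ge\max(1/\epsilon_t,1/\delta_t)$ and set
$$w_s=\prod_{\emptyset\ne u\preceq s}L_u^{-1}.$$
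Thus $w_\emptyset=1$, and $w_s\le\min(\epsilon_s,\delta_s)$ for $s\in\mathcal N'$.

Let $\Xi=\prod_{t\in\mathcal N'}\{0,\dots,L_t-1\}$, with the uniform product measure. Let $V$ be the disjoint union of the sets
$$V_*=\{*\}\times\Xi,\qquad V_s=\{s\}\times\{\xi:\xi_u=0\text{ for }\emptyset\ne u\preceq s\},\quad s\in\mathcal N.$$
The product measure on each piece defines a finite measure $\lambda$ on $V$, with $\lambda(V_*)=1$ and $\lambda(V_s)=w_s$.

For $t\in\mathcal N'$ define $F_t$ on $V_{t^-}$ as follows. Add one to $\xi_t$ modulo $L_t$, call the resulting sequence $\xi'$, and put
$$F_t(t^-,\xi)=\begin{cases}(t,\xi')&\text{if }\xi'_t=0,\\(*,\xi')&\text{otherwise.}\end{cases}$$
This map is injective and preserves $\lambda$. Let $G_t\subset V\times V$ be its graph, and let $\Gamma_t$ be the image of $\lambda|_{V_{t^-}}$ on that graph. Let $\check G_t$ and $\check\Gamma_t$ be their reflections in the diagonal, and let $\Delta$ be the image of $\lambda$ on the diagonal. The graphs, their reflections and the diagonal are pairwise disjoint. Define
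$$R=\Delta+\sum_{t\in\mathcal N'}\epsilon_t(\Gamma_t+\check\Gamma_t).$$

For a tree $T$, let $a_T=1$ on $V_\emptyset\cup V_*$. On $V_s$ with $s\in\mathcal N'$, let $a_T=2$ if $s\in T$ and $a_T=\epsilon_s$ if $s\notin T$. Put
$$\tilde\mu_T=(a_T+\mathbf 1_{V_\emptyset})\lambda,\qquad\tilde\nu_T=(a_T+\mathbf 1_{V_*})\lambda.$$
These measures have a common mass $z_T\in[3,3.1]$, and $R$ has mass in $[2,3]$. Let $\mu_T$, $\nu_T$ and $P$ be their normalizations. By dominated convergence the marginals depend continuously on $T$.

To place this in the square, enumerate $\mathcal N'$ and identify $\Xi$ with $[0,1]$, up to null sets, by the mixed radix expansion. Each piece of $V$ becomes a finite union of intervals. Lay all these intervals end to end and rescale. Every $F_t$ is then a piecewise translation, so $P$ is carried by segments of slope one.

**A branch gives a positive solution.** Let $\gamma\subset T$ be a branch and put $V_\gamma=\bigcup_{t\in\gamma}V_t$. The first marginal of $\sum_{t\in\gamma}\Gamma_t$ is $\lambda$ restricted to $V_\emptyset\cup V_\gamma$.

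For $t\in\gamma$, the image of $F_t$ consists of $V_t$ and of those $(*,\xi)$ for which $t$ is the first node of $\gamma$ with $\xi_t\ne0$. The latter sets partition $V_*$ up to a null set. Hence the second marginal is $\lambda$ restricted to $V_*\cup V_\gamma$.

Put $\eta_t=\epsilon_t\epsilon_{t^-}$, with $\epsilon_\emptyset=1/20$. The measure $\sum_t\eta_t(\Gamma_t+\check\Gamma_t)$ is symmetric. Its marginal has a density $e$ that is at most $\epsilon_s/10$ on $V_s$, $s\in\mathcal N'$, and at most $1/400$ on $V_\emptyset\cup V_*$. So $b=a_T-\mathbf 1_{V_\gamma}-e$ satisfies $0<b\le2$. The measure
$$Q=\sum_{t\in\gamma}\Gamma_t+\sum_{t\in\mathcal N'}\eta_t(\Gamma_t+\check\Gamma_t)+b\Delta$$
is therefore equivalent to $R$ and has marginals $\tilde\mu_T,\tilde\nu_T$. Its normalization gives a positive solution $h\le dQ/dR$.

We check that $h$ obeys $\mathcal K$. On $G_t$ with $t\in\gamma$ we have $h\le1+1/\epsilon_t\le N_t$, and elsewhere $h\le2$. For large $m$, let $t$ be the first node of $\gamma$ with $N_t>m$. Then $t^-\ne\emptyset$. With the sequence $\tau$ that Lemma 1 assigns to $\gamma$,
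$$E(h-m)^+\le\frac12\sum_{u\in\gamma,\ u\succeq t}w_{u^-}\le w_{t^-}\le\delta_{t^-}\le\tau_{N_t}\le\tau_m.\tag{4}$$

**A solution gives a branch.** Let $Q\ll R$ have marginals $\tilde\mu_T,\tilde\nu_T$. For every bounded measurable $g$ on $V$,
$$\int(g(y)-g(x))\,dQ=\int_{V_*}g\,d\lambda-\int_{V_\emptyset}g\,d\lambda.\tag{5}$$
Define $\phi_\emptyset=1$ and, for $t\in\mathcal N'$,
$$\phi_t=\frac{Q(G_t)-Q(\check G_t)}{w_{t^-}},\qquad q_t=Q(V_{t^-}\times V_t)-Q(V_t\times V_{t^-}).$$

Take $g=\xi_t$ in (5). The right side vanishes. The digit $\xi_t$ changes only on $G_t\cup\check G_t$. On $G_t$ it changes by $1-L_t$ at a carry and by $1$ otherwise. Hence $w_{t^-}\phi_t=L_tq_t$, that is, $q_t=w_t\phi_t$.

Next take $g=\mathbf 1_{V_s}$. For $s\neq\emptyset$ this gives $q_s=w_s\sum_{t^-=s}\phi_t$, and for $s=\emptyset$ it gives $\sum_{t^-=\emptyset}\phi_t=1$. Moreover, if $s\notin T$, both terms of $q_s$ lie between $0$ and $\tilde\mu_T(V_s)=\tilde\nu_T(V_s)=\epsilon_sw_s$. Altogether,
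$$\phi_s=\sum_{t^-=s}\phi_t\quad(s\in\mathcal N),\qquad|\phi_s|\le\epsilon_s\quad(s\notin T).\tag{6}$$
The series converge absolutely because $Q$ is finite.

Let $r_s$ be the sum of $\epsilon_t$ over $t\in\mathcal N'$ with $t\succeq s$. If $|\phi_s|>r_s$, then by (6) we have $s\in T$, and some child $t$ of $s$ satisfies $|\phi_t|>r_t$. Repeating this produces a branch of $T$ through $s$. Since $\phi_\emptyset=1>r_\emptyset$, the tree contains a branch.

The two sets of pairs in (i) are projections of Borel sets, and the preimage of each is the set of trees with a branch. This proves (i).

**The distance to the solutions.** Let $\mathcal U_i$, $i=0,1$, be the set of trees with exactly one branch, that branch passing through the node $(i)$. The preceding argument gives $\phi_{(0)}\ge19/20$ if $T\in\mathcal U_0$, and $|\phi_{(0)}|\le1/20$ if $T\in\mathcal U_1$.

The functional
$$\ell(h)=E\big(h(\mathbf 1_{G_{(0)}}-\mathbf 1_{\check G_{(0)}})\big)$$
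has norm one on $L^1(P)$ and equals $\phi_{(0)}/z_T$ at a solution. So $\ell\ge0.3$ at every solution if $T\in\mathcal U_0$, and $\ell\le0.1$ at every solution if $T\in\mathcal U_1$. Part (ii) follows from Lemma 2 of the Appendix, applied to $Y_n=\ell(h_n)$ and $a=0.2$. □

### 4.2. Unique solutions.

The systems above have many solutions. Outside the marginal problem, the failure persists when the solution is unique.

**Proposition 1.** *Let $\mathcal K$ be a size condition that is not entropic. For every Monte Carlo there is a $\mathcal K$-solvable system with exactly one solution for which, with probability at least $1/2$, infinitely many outputs are at $L^1$ distance at least $1/8$ from that solution.*

*Proof.* Keep the notation of the last proof. Let $\Omega=\mathcal N'\cup\{*\}$, with $P\{t\}=\epsilon_t$ and the remaining mass at $*$. Write $\phi_\emptyset=1$ and $\phi_t=4\epsilon_t(h(t)-1)/w_{t^-}$. For a tree $T$ impose
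$$Eh=1,\qquad\phi_s=\sum_{t^-=s}\phi_t,\qquad\mathbf 1_{\{s\notin T\}}\phi_s=0\qquad(s\in\mathcal N).$$
These equations have bounded constraint functions that depend continuously on $T$.

As before, $\phi_s\ne0$ forces a branch of $T$ through $s$. If $T$ has a unique branch $\gamma$, the only solution therefore has $\phi=\mathbf 1_\gamma$ on $\mathcal N'$. It satisfies $h\ge1$ on $\mathcal N'$, with total excess $\sum_{t\in\gamma}w_{t^-}/4\le1/2$. Hence $h(*)>0$, and (4) shows that $h$ obeys $\mathcal K$.

Finally, $\phi_{(0)}/4$ is a function of $h\in L^1$ with Lipschitz constant one. At the solution it equals $1/4$ for $T\in\mathcal U_0$ and $0$ for $T\in\mathcal U_1$. Apply Lemma 2 with $a=1/8$. □

### 4.3. Working measures with a density.

The measure in Theorem 3 cannot have a density. This follows from the next result, which assumes nothing about entropy.

**Theorem 4.** *Let $P$ have a Lebesgue density on $[0,1]^2$, and let $\mu,\nu$ be equivalent to the respective marginals of $P$. The following are equivalent.*

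*(i): There is a positive solution.*

*(ii): Whenever $P(A\times B^c)=0$ we have $\mu(A)\le\nu(B)$, with equality only if also $P(A^c\times B)=0$.*

*(iii): There is a solution $e^{u(x)-v(y)}$ with finite measurable $u,v$.*

*In this case there are bounded $u_n,v_n$ such that the marginals of $e^{u_n(x)-v_n(y)}P$ converge to $\mu,\nu$ in total variation. For every such choice, $e^{u_n-v_n}$ converges in $L^1(P)$ to a positive solution.*

*Proof.* Clearly (iii) implies (i). Also (i) implies (ii), because every $Q$ with marginals $\mu,\nu$ satisfies
$$\mu(A)-\nu(B)=Q(A\times B^c)-Q(A^c\times B).\tag{7}$$
Assume (ii), and note that $P\ll\mu\otimes\nu$. Call $(A,B)$ a *block* if $\mathbf 1_A(x)=\mathbf 1_B(y)$ holds $P$-a.s.

**Step 1: limits of sets.** Suppose $P(A_n\times B_n^c)\to0$. Along a subsequence, $\mathbf 1_{A_n}$ and $\mathbf 1_{B_n}$ have weak\* limits $\alpha\in L^\infty(\mu)$ and $\beta\in L^\infty(\nu)$. Finite sums of products are dense in $L^1(\mu\otimes\nu)$, so $\alpha(x)(1-\beta(y))=0$ holds $P$-a.s. Applying (ii) to $A=\{\alpha>0\}$ and $B=\{\beta=1\}$ gives
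$$\lim\big(\mu(A_n)-\nu(B_n)\big)=\int\alpha\,d\mu-\int\beta\,d\nu\le\mu(A)-\nu(B)\le0.$$
If the limit is zero, then $\alpha=\mathbf 1_A$, $\beta=\mathbf 1_B$, and $(A,B)$ is a block.

**Step 2: approximate solutions.** By Step 1, for every $\epsilon>0$ there is $M$ such that
$$\mu(A)-\nu(B)\le\epsilon+MP(A\times B^c)\quad\text{for all }A,B.$$
Apply this to $A=\{u>t\}$ and $B=\{v>t\}$, and integrate over $|t|\le\|(u,v)\|=\max(\|u\|_\infty,\|v\|_\infty)$. Since $e^w-Mw^+\ge-M^2$, we obtain
$$D(u,v):=Ee^{u-v}-\int u\,d\mu+\int v\,d\nu\ge-M^2-2\epsilon\|(u,v)\|.$$
Ekeland's variational principle, applied to $D+2\epsilon\|\cdot\|$, gives a point where the derivative of $D$ has norm at most $3\epsilon$. That norm is the sum of the total variation errors of the two marginals of $e^{u-v}P$.

So sequences as in the statement exist. Fix any one of them, and write $h_n=e^{u_n-v_n}$ and $Q_n=h_nP$.

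**Step 3: reduction to one block.** The blocks form a $\sigma$-algebra modulo null sets, and by (ii) each has $\mu(A)=\nu(B)$. This $\sigma$-algebra is purely atomic. Otherwise, cutting its nonatomic part into $k$ equal blocks would put a fixed positive $P$-mass on a set of $\mu\otimes\nu$-measure at most $1/k$, for every $k$.

Thus $P$ is carried by countably many rectangles with disjoint sides. Since the marginals converge, the limiting $Q_n$-mass outside the first $k$ rectangles is small for large $k$. It suffices to treat each rectangle separately. After normalizing, we may assume that all blocks are trivial.

**Step 4: tightness.** Let $\kappa_n$ be the average of the law of $u_n$ under $\mu$ and the law of $v_n$ under $\nu$. Subtract a common constant from $u_n$ and $v_n$ so that $\kappa_n$ has median zero.

Suppose the $\kappa_n$ are not tight. Along a subsequence there are then $\theta>0$ and intervals of length tending to infinity with $\kappa_n$-mass at least $\theta$ on each side. Inside them choose $t_n$, and $K_n\to\infty$, such that $\kappa_n[t_n-K_n,t_n+K_n]\to0$. The sets $A_n=\{u_n>t_n\}$ and $B_n=\{v_n>t_n\}$ satisfy
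$$2\theta\le\mu(A_n)+\nu(B_n)\le2-2\theta.$$

Outside a set of vanishing $P$-measure, $h_n\ge e^{2K_n}$ on $A_n\times B_n^c$ and $h_n\le e^{-2K_n}$ on $A_n^c\times B_n$. Also $h_n\le1$ on all of $A_n^c\times B_n$. Hence
$$P(A_n\times B_n^c)\to0,\qquad Q_n(A_n^c\times B_n)\to0.$$
The identity (7), written for $Q_n$ and its marginals, gives $\liminf(\mu(A_n)-\nu(B_n))\ge0$. Step 1 now produces a nontrivial block, a contradiction.

So $u_n$ and $v_n$ are tight. A further bounded shift arranges that $\int\arctan u_n\,d\mu=0$. The $h_n$ are uniformly integrable, because
$$Q_n(h_n>e^{2K})\le\mu(|u_n|>K)+\nu(|v_n|>K)+o(1).$$

**Step 5: convergence.** Let $n,m\to\infty$ along any sequences, and put $U=u_n-u_m$ and $W=v_n-v_m$. Convergence of the marginals gives
$$E\big((h_n-h_m)(\arctan U-\arctan W)\big)\to0.$$
The integrand is nonnegative, since $h_n/h_m=e^{U-W}$. It is bounded away from zero where $u_n,u_m,v_n,v_m$ are bounded by a given constant and $|U-W|\ge\epsilon$. By tightness, $U-W\to0$ in probability.

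Pass to a subsequence along which the law of $U$ under $P$ converges. If the limit is not a point mass, choose a continuity point $t$ with positive mass on each side. The indicators of $\{U>t\}$ and $\{W>t\}$ then differ with vanishing probability. As in Step 1, their weak\* limits satisfy $\alpha(1-\beta)=(1-\alpha)\beta=0$, and so they define a nontrivial block.

Hence $U$ tends to a constant. By tightness and the normalization of $u_n$, this constant is zero. Therefore $u_n$ and $v_n$ converge in probability to finite limits $u$ and $v$. By uniform integrability $h_n\to e^{u-v}$ in $L^1(P)$, which proves (iii) and the last assertion. □

**Remark 2.** Theorem 4 gives a method that solves every pair having a positive solution. List the pairs $(u,v)$ of dyadic step functions with rational values. At step $n$ output $e^{u-v}$ for the first pair whose marginal errors are below $1/n$, or the constant $1$ if there is none.

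If the density of $P$ is positive almost everywhere, condition (ii) holds automatically. The equations in (iii), known as the Schrödinger system, are then solvable for all marginals with positive densities.

## 5. Application – incompatibility and arbitrage

### 5.1. Certificates of incompatibility.

A duality theorem says that a system is unsolvable exactly when some witness exists. The witness may be a pair of sets violating an inequality, an arbitrage portfolio, or a sequence of portfolios. In each case it is a point of a Polish space, and being a witness is a Borel relation.

**Corollary 2.** *Let $P$ be as in Theorem 3 and let $\mathcal W$ be a Polish space. Let $\mathcal R$ be a Borel relation between pairs of marginals and points of $\mathcal W$, such that no pair with a positive solution is related to any point. Then some pair has no solution and yet is related to no point.*

*Proof.* The trees $T$ for which $(\mu_T,\nu_T)$ is related to some point form an analytic set. By Theorem 3 it consists of trees without a branch. The set of all trees without a branch is not analytic, so one of them is missed. □

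Thus no family of inequalities like (ii) of Theorem 4 can be a criterion for all working measures.

### 5.2. A market with one stock.

Prices of calls of all strikes determine the law of a stock at their maturity. A model is *calibratable* to such prices if it has an equivalent martingale measure under which the stock has the prescribed laws.

**Corollary 3.** *There is a model for one bounded positive stock with two maturities for which the calibratable pairs of laws form a complete analytic set. Failure of calibration is therefore not equivalent to the existence of a witness in the sense of Corollary 2.*

*Proof.* Let $(x,y)$ have the law $P$ of Theorem 3, and let $\sigma,\sigma'$ be independent fair signs, independent of $(x,y)$. Put
$$S_0=4,\qquad S_1=4+\sigma x,\qquad S_2=4+\sigma'(2+y).$$
Prescribe for $S_1,S_2$ the laws given by these formulas when $x\sim\mu_T$ and $y\sim\nu_T$.

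Under a calibrated equivalent measure, $(|S_1-4|,|S_2-4|-2)$ is a coupling of $\mu_T,\nu_T$ equivalent to $P$.

Conversely, draw $(x,y)$ from such a coupling and draw an independent fair sign $\sigma$. Given these, let $\sigma'=1$ with probability $\frac12(1+\sigma x/(2+y))$. The stock is then a martingale, $\sigma'$ is fair given $(x,y)$, and the law is equivalent to the original one.

So the model is calibratable exactly when $T$ contains a branch. The calibratable pairs form an analytic set, being the projection of a Borel set of densities and data. □

**Remark 3.** Kreps's condition [10] is not affected, because a weak\* closure is not described by a fixed number of sequential limits.

The following condition is affected. Regard the constraints of Example 2, less their prices, as bounded assets in a one-period market. Let $\mathcal G$ be the closure in probability of those gains of finite portfolios that are at least $-1$. Require that the positive multiples of elements of $\mathcal G$ admit no free lunch with vanishing risk. A violation is witnessed by a double sequence of portfolios, and by Fatou's lemma it excludes a positive solution. By Corollary 2, the condition can hold although no equivalent pricing measure exists.

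As we understand it, this is the one-period form of the condition in [5], where it is stated to be equivalent to the existence of a separating measure. With the definition just given, that equivalence does not hold for all one-period markets with countably many bounded assets.

## 6. Appendix

### 6.1. Lemmas.

The first lemma uses a theorem of Kechris and Saint Raymond [8, 21.23]. An analytic subset of $\mathbb N^{\mathbb N}$ either is eventually dominated by a single sequence, or contains all infinite paths of a *superperfect* tree. A tree is superperfect if each of its nodes extends to a node with infinitely many children in the tree.

**Lemma 1.** *Let $\mathcal K$ be a size condition that is not entropic, and let $N_t$, $t\in\mathcal N'$, be positive integers. There are numbers $\delta_s>0$, $s\in\mathcal N$, such that for every branch $\gamma$ some $\tau\in\mathcal K$ satisfies*
$$\tau_{N_t}\ge\delta_{t^-}\quad\text{for all }t\in\gamma.$$

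*Proof.* For $\tau\in\mathcal K$ and $n\ge0$ let $m_\tau(n)=\min\{m:\tau_m\le2^{-n}\}$. The sequences $m_\tau$ form an analytic set.

Suppose they are all eventually dominated by one sequence of integers $M_n$, which we may take increasing to infinity. Then $\Phi(x)=\sum_n(x-M_n)^+$ is an entropy. If $h$ obeys $\mathcal K$, then $E(h-M_n)^+\le2^{-n}$ for large $n$, so $E\Phi(h)<\infty$. This contradicts the assumption on $\mathcal K$.

Hence the $m_\tau$ include all infinite paths of a superperfect tree. We choose nodes $\sigma_s$ of that tree, each with infinitely many children, by induction on the length of $s$. Take any such node for $\sigma_\emptyset$. For each child $t$ of $s$, choose a child of $\sigma_s$ whose last term exceeds $N_t$, and extend it to a node $\sigma_t$ with infinitely many children.

Let $n_s$ be the length of $\sigma_s$ and put $\delta_s=2^{-n_s}$. For a branch $\gamma$, the nodes $\sigma_t$, $t\in\gamma$, determine an infinite path, which is $m_\tau$ for some $\tau\in\mathcal K$. For $t\in\gamma$ we have $m_\tau(n_{t^-})>N_t$, that is, $\tau_{N_t}>\delta_{t^-}$. □

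The second lemma is a randomized form of a classical inseparability argument. The sets $\mathcal U_0,\mathcal U_1$ are those of Section 4.1.

**Lemma 2.** *Let $Y_n(T,\omega)$ be real Borel functions of a tree and a random seed, and let $a\in\mathbb R$. Then at least one of the following holds.*

*(i): For some $T\in\mathcal U_0$, with probability at least $1/2$, $Y_n\le a$ infinitely often.*

*(ii): For some $T\in\mathcal U_1$, with probability at least $1/2$, $Y_n>a$ infinitely often.*

*Proof.* If both fail, the Borel set
$$\mathcal D=\{T:\Pr(Y_n\le a\text{ infinitely often})<1/2\}$$
contains $\mathcal U_0$ and is disjoint from $\mathcal U_1$.

Let $B\subset\{0,1\}^{\mathbb N}$ be any Borel set. Both $B$ and its complement are continuous injective images of closed subsets of $\mathbb N^{\mathbb N}$ [8, 13.7]. Combining the two graphs gives a closed set $C\subset\{0,1\}^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose section at each $x$ is a single sequence. We arrange that this sequence begins with $0$ if $x\in B$ and with $1$ otherwise.

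Let $T(x)$ consist of the nodes $s$ for which there is $(x',y)\in C$ such that $y$ extends $s$ and $x'$ agrees with $x$ up to the length of $s$. The map $x\mapsto T(x)$ is continuous. Since $C$ is closed, the only branch of $T(x)$ is given by the section at $x$. Therefore $B=\{x:T(x)\in\mathcal D\}$.

Every Borel subset of $\{0,1\}^{\mathbb N}$ would then belong to the Borel class of $\mathcal D$. This is impossible, because the Borel hierarchy does not collapse [8, 22.4]. □
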